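\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\W}{\mathbf W}
\newcommand{\bH}{\mathbf H}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Non-negative Matrix Factorization of time series\\ is soft-thresholding of the spectrum}
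\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) of sliding windows describes a family of time series through $K$ nonnegative archetypes, and has been proposed as an adaptive counterpart of Fourier analysis. We determine what it computes. Consider series whose logarithms are sums of sinusoids, with random frequencies and phases and arbitrary amplitudes of bounded energy. Let $K\to\infty$, the window matrix having at least $K^{1+\varepsilon}$ rows and columns. We prove that all optimal factorizations return asymptotically the same series: the amplitudes are soft-thresholded until their sum is at most $\log K$, and the level is multiplied by an explicit factor. This gives the optimal Frobenius error in closed form, and a Gaussian rounding algorithm attains it. For equal amplitudes we also solve the problem with a general link function in place of the exponential. Consequences are given for noisy and missing values and for forecasting.
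\end{abstract}

\section{Introduction}

This article studies how well $N\ge1$ nonnegative time series can be described by $K$ nonnegative patterns. The Sliding Mask Method of De Castro and Mencarelli \cite{DM} cuts the series into windows, stacks the windows in a matrix, and factorizes that matrix. We allow any stride and any overlap.

\begin{definition}[Window matrix]
Fix a length $p$ and $n$ distinct pairs $(i,u)$, where $i\le N$ is a series and $u\in\mathbb Z$ an offset. The window matrix of series $x^{(1)},\dots,x^{(N)}$ is the $n\times p$ matrix with rows $(x^{(i)}(u+1),\dots,x^{(i)}(u+p))$.
\end{definition}

\begin{definition}[NMF with $K$ archetypes]
Let $\cN_K:=\{\W\bH:\W\in\R_+^{n\times K},\ \bH\in\R_+^{K\times p}\}$. The rows of $\bH$ are the archetypes. Given $\X$, we consider
\begin{equation}\tag{NMF}\label{nmf}
\min_{\Y\in\cN_K}\|\X-\Y\|_F^2 .
\end{equation}
\end{definition}

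In \cite{DM} one also imposes $\W\mathbf 1=\mathbf 1$. The normalized class contains $\cN_{K-1}$: rescale the factors and add a zero archetype. Our approximants lie in $\cN_{K-1}$, so all results hold with or without this constraint.

\begin{definition}[Harmonic series]
Let the frequencies $\omega_j$ and the phases $\varphi_{ij}$, for $j\le r$ and $i\le N$, be independent and uniform on $[0,2\pi)$. For a deterministic vector of amplitudes $c\in\R^r$, we denote by $\Z_c$ the window matrix of
\[
z_c^{(i)}(t):=\sum_{j=1}^r c_j\cos(\omega_jt+\varphi_{ij}).
\]
\end{definition}

Functions are applied to matrices entrywise. Our main model is $\X=\exp(\Z_a)$ with $a\in\R_+^r$, that is, series with multiplicative seasonal components. A single series with stride one is allowed, in which case $\X$ is a Hankel matrix.

\subsection{Statistical guarantees without a planted factorization}

\paragraph{The question} The guarantees of \cite{DM} assume that the window matrix is close to an identifiable nonnegative factorization. The motivation given there is that real series are close to sums of a few periodic components, so that NMF should act as a nonnegative, data-driven Fourier analysis. This is supported by experiments only. We start from the periodic components and ask what \eqref{nmf} returns, and how many archetypes a given accuracy requires. Without the sign constraints, the Eckart--Young theorem answers both questions.

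\paragraph{Contributions} We give the nonnegative counterpart of that answer for harmonic series.
\begin{itemize}
\item A solution of \eqref{nmf} for $\X=\exp(\Z_a)$ (Theorem~\ref{thm:main}). Let $\tau\ge0$ be the least number such that $\sum_j(a_j-\tau)_+\le\log K$. The optimal fit is asymptotically a multiple of the series with amplitudes $(a_j-\tau)_+$. Its relative squared error is
\[
1-\exp\Big(-\frac12\sum_j\min(a_j,\tau)^2\Big)+o(1).
\]
The only condition on the spectrum is that $\sum_ja_j^2$ stays bounded.
\item A solution for $\X=f(\Z_a)$ with equal amplitudes and a general link $f$ (Theorem~\ref{thm:link}). The limit of \eqref{nmf} is a convex problem in one variable. In particular, a nonnegative window matrix can have rank polylogarithmic in $K$ while $K$ archetypes do no better than one.
\item Convergence of the masked estimator to the same limit under noise and missing values, and a lower bound on forecast errors (Corollaries~\ref{cor:mask} and~\ref{cor:forecast}).
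\end{itemize}
The proofs combine a construction (Theorem~\ref{thm:round}) with an inequality valid for every matrix of $\cN_K$ (Theorem~\ref{thm:dual}).

\paragraph{Comments on the choice of $K$} Take $r$ equal amplitudes $a_j=\sigma\sqrt{2/r}$, so that the logarithm of the series has variance $\sigma^2$. The optimal relative squared error is
\[
1-\exp\bigg(-\Big(\sigma-\frac{\log K}{\sqrt{2r}}\Big)_+^2\bigg)+o(1).
\]
Thus a vanishing error takes $\exp((\sigma+o(1))\sqrt{2r})$ archetypes. With $\exp(o(\sqrt r))$ archetypes, one does no better than a constant. In contrast, Taylor expansion of the exponential shows that the singular value decomposition reaches any fixed accuracy with $r^{O(1)}$ components.

\subsection{Notation}

We write $L:=\log K$. Limits are taken as $K\to\infty$, and $N$, $n$, $p$, $r$, the windows and the amplitudes may depend on $K$. The symbols $\oP(1)$ and $\OP(1)$ denote convergence to zero and boundedness in probability.

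For $n\times p$ matrices we use normalized sums:
\[
\langle\X,\Y\rangle:=\frac1{np}\sum_{s,t}\X(s,t)\Y(s,t),\qquad
\|\X\|_q^q:=\frac1{np}\sum_{s,t}|\X(s,t)|^q,\qquad \|\X\|:=\|\X\|_2 .
\]
The Frobenius and operator norms $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ are not normalized, nor are the $\ell_q$ norms $|c|_q$ of vectors. The entrywise product is $\circ$, and $\av_A$ is the average over a finite set $A$. We put $[c,c']:=\frac12\sum_jc_jc_j'$, which is the covariance of corresponding entries of $\Z_c$ and $\Z_{c'}$.

A function $\psi$ is \emph{moderate} if it is continuous and $|\psi(x)|\le Ce^{C|x|}$ for some $C$. A random matrix $\widehat\Y\in\cN_K$ is \emph{near-optimal} if $\|\X-\widehat\Y\|^2\le\min_{\Y\in\cN_K}\|\X-\Y\|^2+\oP(1)$.

We index the row $(i,u)$ by $(e_i,u)\in\mathbb Z^{N+1}$ and the column $t$ by $(0,t)\in\mathbb Z^{N+1}$. The two index sets are $S$ and $T$. The maps $\chi_j(g):=\exp(\ii\,(\varphi_{1j},\dots,\varphi_{Nj},\omega_j)\cdot g)$ are independent uniform characters of $\mathbb Z^{N+1}$, and
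\[
\Z_c(s,t)=\sum_jc_j\Re\big(\chi_j(s)\chi_j(t)\big),\qquad s\in S,\ t\in T .
\]

\subsection{Related Works}

\paragraph{Guarantees for NMF} NMF is NP-hard \cite{Vav}, and \eqref{nmf} is so already for $K=2$ \cite{Van}. Recovery results such as \cite{DS,AGKM,JM,DM} assume a planted factorization with a geometric uniqueness property. Here nothing is planted, and the optimal error is typically of constant order. We know of no earlier formula for this error in such a regime.

\paragraph{Rank and nonnegative rank} The two ranks can be very far apart \cite{FMPTW,KSZ}. Lower bounds can be obtained from linear functionals that are small on nonnegative rank-one matrices \cite{FP}, and Theorem~\ref{thm:dual} is a bound of this kind. It is accurate enough to identify the best approximation itself.

\paragraph{Common information} The closest earlier theory is that of Wyner \cite{Wyn}. His common information is the growth rate of the approximate nonnegative rank of the tensor powers of a matrix, in $\ell_1$ norm \cite{BJLP}. For Gaussian vectors with small canonical correlations it is close to their sum; see \cite{YT}. This predicts the threshold $\log K\approx\sum_ja_j$ for a vanishing error, in the idealized setting where rows and columns range over all phase vectors. Theorem~\ref{thm:main} gives the Frobenius error and the optimizer below that threshold. It also holds for matrices of side $K^{1+\varepsilon}$, whose rows may all come from one trajectory.

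\paragraph{Low rank models of time series} Finite sums of sinusoids have window matrices of low ordinary rank, which underlies the methods of \cite{AASS,GU}. Soft-thresholding \cite{DJ} and its versions for line spectra \cite{BTR} normally come from an $\ell_1$ penalty. Problem \eqref{nmf} has no penalty, and the shrinkage is caused by the sign constraints.

\paragraph{Tools} Thresholding a Gaussian projection to produce a rectangle appears in Rothvo\ss's proof \cite{Rot} of Lovett's bound on communication complexity. Averaging independent samples is as in \cite{Wyn}. Lemma~\ref{lem:chang} is a version of Chang's lemma \cite{Cha,IMR}. It keeps the leading constant of the independent case, although there may be too many characters for them to be even approximately independent on the index set. Inner products on rectangles of small Gaussian measure were studied in \cite{CR,Vid}. The partition in Lemma~\ref{lem:dec} is the standard energy increment of \cite{DLR,FK}.

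\section{Approximation and estimation guarantees}

\subsection{Multiplicative seasonality}

We make two assumptions.

\begin{assumption}\label{A1}
There is a fixed $\varepsilon>0$ such that $\min(n,p)\ge K^{1+\varepsilon}$.
\end{assumption}

\begin{assumption}\label{A2}
The amplitudes $a\in\R_+^r$ satisfy $\sum_ja_j^2\le C_0$ for a fixed $C_0>0$.
\end{assumption}

\begin{remark}
One cannot take $\varepsilon=0$, since every nonnegative $n\times p$ matrix lies in $\cN_{\min(n,p)}$.
\end{remark}

\begin{definition}[Soft-thresholded series]\label{def:soft}
Let $\tau$ be the least nonnegative number with $\sum_j(a_j-\tau)_+\le\log K$. Set
\[
b_j:=(a_j-\tau)_+,\qquad D:=\frac12\sum_j\min(a_j,\tau)^2,\qquad \X_K:=K^{\tau}e^{D/2}\exp(\Z_b).
\]
\end{definition}

\begin{theorem}[NMF soft-thresholds the spectrum]\label{thm:main}
Let $\X=\exp(\Z_a)$. Under Assumptions~\ref{A1} and~\ref{A2},
\[
\min_{\Y\in\cN_K}\frac{\|\X-\Y\|_F^2}{\|\X\|_F^2}=1-e^{-D}+\oP(1).
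\]
Moreover, every near-optimal $\widehat\Y$ satisfies $\|\widehat\Y-\X_K\|=\oP(1)$.
\end{theorem}

\begin{remark}
Problem \eqref{nmf} does not require overlapping windows to agree. Its solution is nevertheless close to the window matrix of a family of series. Their frequencies and phases are those of the data, and the components of amplitude at most $\tau$ have disappeared.
\end{remark}

\subsection{General link functions}

Let $\gamma$ be the standard Gaussian law on $\R$. For $\kappa\ge0$ define
\[
\mathcal C_\kappa:=\Big\{x\mapsto\int_{[-\kappa,\kappa]}e^{yx}\,d\nu(y)\ :\ \nu\text{ a finite nonnegative measure}\Big\}.
\]
This convex cone is closed in $L^2(\gamma)$. Indeed, the norm of a function bounds the mass of $\nu$, and measures of bounded mass on $[-\kappa,\kappa]$ form a weakly compact set.

\begin{theorem}[Convex limit of NMF]\label{thm:link}
Let $a_j=\sqrt{2/r}$ for all $j$, and suppose that $\log K/\sqrt{2r}\to\kappa\in[0,\infty)$. Let $f:\R\to\R_+$ be a fixed moderate function, $f_\kappa$ its projection on $\mathcal C_\kappa$ in $L^2(\gamma)$, and $\X=f(\Z_a)$. Under Assumption~\ref{A1},
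\[
\min_{\Y\in\cN_K}\|\X-\Y\|^2=\int(f-f_\kappa)^2\,d\gamma+\oP(1),
\]
and every near-optimal $\widehat\Y$ satisfies $\|\widehat\Y-f_\kappa(\Z_a)\|=\oP(1)$.
\end{theorem}

\begin{remark}
Take $f(x)=x^2$ and $r=\lceil\log^3K\rceil$, so that $\kappa=0$ and $f_\kappa=1$. Each series is then a nonnegative finite sum of sinusoids, and $\X$ has rank at most $4r^2=O(\log^6K)$. Yet the optimal relative squared error with $K$ archetypes tends to $2/3$, which is also the error of the constant matrix.
\end{remark}

\subsection{Partial observations and forecasts}

Suppose that each value of each series is observed with a fixed probability $\pi_0>0$, after addition of a centered noise bounded by a constant. All observation indicators and noise variables are independent of each other and of the series. Let $\mathbf\Omega$ and $\mathbf F$ be the window matrices of the indicators and of the noise. The next estimator is the masked NMF of \cite{DM} for this mask, with a loose bound on the fitted entries.

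\begin{corollary}[Noisy and missing values]\label{cor:mask}
In the setting of Theorem~\ref{thm:main}, assume that $\min(n,p)\ge K^{2+\varepsilon}$ and $np\le K^{O(1)}$. Let $\widehat\Y$ minimize $\|\mathbf\Omega\circ(\X+\mathbf F-\Y)\|_F$ over the matrices $\Y\in\cN_K$ with entries at most $K^{\varepsilon/8}$. Then $\|\widehat\Y-\X_K\|=\oP(1)$, where the norm includes the missing entries.
\end{corollary}

The next $F$ values of the $N$ series form a window matrix with $n=N$ and $p=F$. The forecast that masked NMF makes of this block lies in $\cN_K$. Theorem~\ref{thm:main} therefore gives the following.

\begin{corollary}[Forecast error]\label{cor:forecast}
Consider the series $\exp(z_a^{(i)})$ under Assumption~\ref{A2}, and let $\min(N,F)\ge K^{1+\varepsilon}$. Every forecast of the next $F$ values by nonnegative combinations of $K$ nonnegative archetypes has relative squared error at least $1-e^{-D}-\oP(1)$, whatever the algorithm and the length of the past.
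\end{corollary}

\subsubsection*{Limitations}
The results are asymptotic. The error terms in the proofs decay slowly, and we make no numerical claim for small $K$. Frequencies are generic, which excludes harmonics of a common short period. Theorem~\ref{thm:link} is stated for equal amplitudes only. The archetypal estimator of \cite{DM} allows signed archetypes and is not covered.

\section{Computing and certifying an optimal factorization}

\subsection{Gaussian rounding}

Algorithm~\ref{alg} takes the frequencies, the phases and the amplitudes $b$ as input. Its archetypes are indicators of the times at which a stationary Gaussian process lies in a high band. The power spectrum of this process is proportional to the amplitudes $|b_j|$, apart from a constant component.

\begin{algorithm}[h]
\caption{Gaussian rounding, for $b\in\R^r$ with $|b|_1\le L$}\label{alg}
\begin{enumerate}
\item Set $K':=\lfloor Ke^{-\sqrt L}\rfloor$, $u:=(L-L^{2/3})^{1/2}$, $I:=[u,u+1]$ and $P:=\gamma(I)$.
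\item For each $k\le K'$, draw new independent standard Gaussians $g_j,g_j'$ ($0\le j\le r$) and set
\begin{align*}
\sqrt{L+1}\,G_k(s)&:=\sqrt{L+1-|b|_1}\,g_0+\textstyle\sum_{j\ge1}\sqrt{|b_j|}\,\big(g_j\Re\chi_j(s)+g_j'\Im\chi_j(s)\big),\\
\sqrt{L+1}\,G_k'(t)&:=\sqrt{L+1-|b|_1}\,g_0'+\textstyle\sum_{j\ge1}\operatorname{sgn}(b_j)\sqrt{|b_j|}\,\big(g_j\Re\chi_j(t)-g_j'\Im\chi_j(t)\big).
\end{align*}
\item Return $\W(s,k):=\mathbf 1\{G_k(s)\in I\}/(K'P)$ and $\bH(k,t):=\mathbf 1\{G_k'(t)\in I\}/P$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:round}
If $|b|_1\le\log K$ and $|b|_2=O(1)$, the output of Algorithm~\ref{alg} satisfies $\E\|\W\bH-\exp(\Z_b)\|_q^q\to0$ for every fixed $q\ge1$. No condition on $n,p$ is needed, and $K$ need not be an integer.
\end{theorem}

A near-optimal factorization in Theorem~\ref{thm:main} is thus obtained in $O(Kr(n+p))$ operations.

\subsection{A dual certificate}

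When the amplitudes are small, weighting the entries by $\exp(\Z_\theta)$ shifts the nearly Gaussian law of $\Z_c$ by $[c,\theta]$. The next theorem says that weighting by any matrix of $\cN_K$ can only produce a mixture of such shifts, with $|\theta|_1\le\log K$. This holds even when the matrix is chosen after seeing the data.

\begin{theorem}\label{thm:dual}
Let $c,c'\in\R^r$ have $\ell_2$ norms $O(1)$ and $\ell_\infty$ norms $O(1/L)$. For $\theta\in\R^r$, let $\gamma_\theta$ be the Gaussian law on $\R^2$ with mean $([c,\theta],[c',\theta])$ and with the covariance of an entry of $(\Z_c,\Z_{c'})$. Fix a moderate $\psi:\R^2\to\R$ and put $\Gamma:=\sup_{|\theta|_1\le L}\int\psi\,d\gamma_\theta$. Under Assumption~\ref{A1},
\[
\sup\big\{\langle\psi(\Z_c,\Z_{c'})-\Gamma,\Y\rangle\ :\ \Y\in\cN_K,\ \|\Y\|_{4/3}\le1\big\}=\oP(1).
\]
\end{theorem}

The proof writes $\Y$, up to a negligible part, as a nonnegative combination of rectangles of density at least $K^{-1-o(1)}$. A central limit theorem holds on average over these rectangles, and the sharp form of Chang's lemma bounds the shift.

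\section{Discussion and Conclusion}

For generic multiplicative seasonalities, NMF of sliding windows is indeed a form of Fourier analysis. It projects the amplitudes of the logarithm on the $\ell_1$ ball of radius $\log K$. A few dominant cycles are therefore cheap, while many weak cycles are expensive even if their total variance is moderate. Our theorems identify the product $\W\bH$ and not its factors; the near-optimal archetypes of Algorithm~\ref{alg} are random. Useful bounds at moderate $K$, and general links with unequal amplitudes, are left open.

\begin{thebibliography}{99}\small
\bibitem{AASS} A. Agarwal, M. J. Amjad, D. Shah and D. Shen. Model agnostic time series analysis via matrix estimation. arXiv:1802.09064, 2018.
\bibitem{AGKM} S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization -- provably. \emph{STOC}, 2012.
\bibitem{BTR} B. N. Bhaskar, G. Tang and B. Recht. Atomic norm denoising with applications to line spectral estimation. \emph{IEEE Trans. Signal Process.} 61, 2013.
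\bibitem{BJLP} G. Braun, R. Jain, T. Lee and S. Pokutta. Information-theoretic approximations of the nonnegative rank. \emph{Comput. Complexity} 26, 2017.
\bibitem{CR} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{Cha} M.-C. Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113, 2002.
\bibitem{DM} Y. De Castro and L. Mencarelli. Time series forecasting from partial observations via Non-negative Matrix Factorization. arXiv preprint, 2021.
\bibitem{DJ} D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 1994.
\bibitem{DS} D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? \emph{NIPS}, 2003.
\bibitem{DLR} R. Duke, H. Lefmann and V. R\"odl. A fast approximation algorithm for computing the frequencies of subgraphs in a given graph. \emph{SIAM J. Comput.} 24, 1995.
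\bibitem{FP} H. Fawzi and P. Parrilo. Lower bounds on nonnegative rank via nonnegative nuclear norms. arXiv:1210.6970, 2012.
\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62, 2015.
\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19, 1999.
\bibitem{GU} J. Gillard and K. Usevich. Hankel low-rank approximation and completion in time series analysis and forecasting: a brief review. arXiv:2206.05103, 2022.
\bibitem{IMR} R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. arXiv:1205.0263, 2012.
\bibitem{JM} H. Javadi and A. Montanari. Nonnegative matrix factorization via archetypal analysis. \emph{J. Amer. Statist. Assoc.} 115, 2020.
\bibitem{KSZ} M. Kwan, L. Sauermann and Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836, 2020.
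\bibitem{Rot} T. Rothvo\ss. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366, 2014.
\bibitem{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Van} A. Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.
\bibitem{Vav} S. Vavasis. On the complexity of nonnegative matrix factorization. \emph{SIAM J. Optim.} 20, 2009.
\bibitem{Vid} T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. \emph{Chicago J. Theoret. Comput. Sci.}, 2012.
\bibitem{Wyn} A. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21, 1975.
\bibitem{YT} L. Yu and V. Y. F. Tan. Common information, noise stability, and their extensions. arXiv:2211.01788, 2022.
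\end{thebibliography}

\appendix

\section{Proofs}

Throughout, $K$ is large enough. The proofs of Theorems~\ref{thm:main} and~\ref{thm:link} use Theorems~\ref{thm:round} and~\ref{thm:dual}, which rely only on Appendix~\ref{app:lem}. We write $I_0(x):=\frac1{2\pi}\int_0^{2\pi}e^{x\cos t}dt$ and recall that $1\le I_0(x)\le e^{x^2/4}$.

\subsection{Proof of Theorem~\ref{thm:main}}

Put $d:=a-b$ and $\zeta_K:=\tau L+D/2$, so that $\X_K=e^{\zeta_K}\exp(\Z_b)$. If $\tau>0$, then $L=\sum_j(a_j-\tau)_+\le\sum_ja_j^2/(4\tau)$. Hence, in all cases,
\begin{equation}\label{eq:tau}
|d|_\infty\le\tau\le\frac{C_0}{4L},\qquad [b,d]=\frac{\tau L}2,\qquad[d,d]=D .
\end{equation}
In particular $\zeta_K$ is bounded. It suffices to prove the theorem along subsequences, so we assume $\zeta_K\to\zeta$. We check the three conditions of Lemma~\ref{lem:opt} with $\X^\star=\X_K$. Condition (i) follows from Theorem~\ref{thm:round}.

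\medskip\noindent\textbf{Step 1: orthogonality and the value of the error.}
On bounded intervals $(\log I_0)'(x)=x/2+O(x^2)$. For $h\in\{1,2\}$ this gives
\[
\sum_j\log\frac{I_0(2b_j+hd_j)}{I_0(2b_j)}=\sum_j\Big(hb_jd_j+\frac{h^2d_j^2}4+O(d_ja_j^2)\Big)=h\tau L+\frac{h^2D}2+O(\tau).
\]
Let $\Lambda:=e^{2\zeta_K}\prod_jI_0(2b_j)$, which is at least $1$ and bounded. By Lemma~\ref{lem:entries},
\[
\|\X_K\|^2=\Lambda+\oP(1),\qquad\langle\X,\X_K\rangle=\Lambda+\oP(1),\qquad\|\X\|^2=\Lambda e^{D}+\oP(1).
\]
This proves (ii), and shows that $\|\X-\X_K\|^2/\|\X\|^2=1-e^{-D}+\oP(1)$.

\medskip\noindent\textbf{Step 2: the large amplitudes.}
Fix a large constant $M$. Write $b=b^0+b^1$, where $b^0$ is the restriction of $b$ to $\{j:a_j>M/L\}$. Then $|b^0|_1\le C_0L/M$ and $|b^1|_\infty\le M/L$. Theorem~\ref{thm:round}, applied with $K^{C_0/M}$ in place of $K$, gives a matrix $\Y^0$ with at most $K^{C_0/M}$ archetypes and $\|\Y^0-\exp(\Z_{b^0})\|_4=\oP(1)$.

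Let $K_1:=\lfloor K^{1+C_0/M}\rfloor$. For $M$ large, $K_1$ satisfies Assumption~\ref{A1} with $\varepsilon/2$. If $\Y\in\cN_K$ and $\|\Y\|\le1$, then
\begin{equation}\label{eq:prod}
\Y^0\circ\Y\in\cN_{K_1},\qquad\|\Y^0\circ\Y\|_{4/3}\le\|\Y^0\|_4=\OP(1).
\end{equation}

\medskip\noindent\textbf{Step 3: the certificate.}
Let $\eta:=C_0^2/M$ and $\psi(x,y):=e^x(e^y-e^{\zeta+\eta})$. We apply Theorem~\ref{thm:dual} with $K_1$ archetypes and $(c,c')=(b^1,d)$. We have
\[
\int\psi\,d\gamma_\theta=e^{[b^1,\theta]+[b^1,b^1]/2}\big(e^{[d,\theta]+[b^1,d]+D/2}-e^{\zeta+\eta}\big).
\]
If $|\theta|_1\le\log K_1$, then \eqref{eq:tau} gives
\[
[d,\theta]+[b^1,d]+\frac D2\le\frac{\tau L}2\Big(1+\frac{C_0}M\Big)+\frac{\tau L}2+\frac D2\le\zeta_K+\frac\eta8 .
\]
So $\Gamma\le0$ for large $K$. Write $\Psi:=\psi(\Z_{b^1},\Z_d)$. By \eqref{eq:prod} and Theorem~\ref{thm:dual}, $\langle\Psi\circ\Y^0,\Y\rangle\le\oP(1)$ uniformly over $\Y\in\cN_K$ with $\|\Y\|\le1$. Since $\|\Psi\|_4=\OP(1)$, H\"older's inequality lets us replace $\Y^0$ by $\exp(\Z_{b^0})$. Finally,
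\[
\Psi\circ\exp(\Z_{b^0})=\X-e^{\zeta-\zeta_K+\eta}\X_K .
\]
Therefore $\langle\X-\X_K,\Y\rangle\le(e^\eta-1)\|\X_K\|+\oP(1)$, uniformly over these $\Y$. As $M$ is arbitrary, (iii) follows.\qed

\subsection{Proof of Theorem~\ref{thm:link}}

Here $[a,a]=1$ and $|a|_\infty=O(1/L)$. The entries of $\Z_a$ are uniformly subgaussian, and they converge in law to $\gamma$ by the central limit theorem. By Lemma~\ref{lem:entries}, the average of $\psi(\Z_a)$ tends to $\int\psi\,d\gamma$ in probability for every moderate $\psi$. The projection on a convex cone satisfies
\begin{equation}\label{eq:proj}
\int(f-f_\kappa)f_\kappa\,d\gamma=0,\qquad\int(f-f_\kappa)(x)\,e^{yx}\,d\gamma(x)\le0\quad\text{for }|y|\le\kappa .
\end{equation}
We apply Lemma~\ref{lem:opt} with $\X^\star=f_\kappa(\Z_a)$. The equality in \eqref{eq:proj} gives (ii).

For (i), approximate $f_\kappa$ in $L^2(\gamma)$ by a finite nonnegative combination of functions $e^{yx}$ with $|y|<\kappa$ or $y=0$. For such $y$ and large $K$ we have $|ya|_1=|y|\sqrt{2r}\le L$. Theorem~\ref{thm:round} applies to each term, and the total number of archetypes is $O(Ke^{-\sqrt L})$, which is less than $K$.

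For (iii), apply Theorem~\ref{thm:dual} with $c=a$, $c'=0$ and $\psi(x,x')=(f-f_\kappa)(x)$. The shift $y=[a,\theta]$ satisfies $|y|\le L/\sqrt{2r}=\kappa+o(1)$. Moreover $\int\psi\,d\gamma_\theta=e^{-y^2/2}\int(f-f_\kappa)(x)e^{yx}d\gamma(x)$, which is continuous in $y$. So $\Gamma\le o(1)$ by \eqref{eq:proj}.\qed

\subsection{Proof of Corollary~\ref{cor:mask}}

Let $\mathbf E$ be the window matrix of independent centered variables bounded by $\Lambda$. Each variable multiplies a partial permutation matrix, and these matrices sum to the all-ones matrix. The matrix Bernstein inequality \cite[Theorem~1.6]{Tro} gives
\[
\mathbb P(\|\mathbf E\|_{\op}\ge x)\le(n+p)\exp\Big(-\frac{x^2/2}{\Lambda^2\max(n,p)+\Lambda x/3}\Big).
\]
Suppose that $\Lambda=K^{o(1)}$. With probability $1-o(1)$, every matrix $\mathbf B$ then satisfies
\begin{equation}\label{eq:bern}
|\langle\mathbf E,\mathbf B\rangle|\le\frac{\|\mathbf E\|_{\op}}{\sqrt{np}}\sqrt{\operatorname{rank}\mathbf B}\,\|\mathbf B\|\le K^{-1-\varepsilon/2+o(1)}\sqrt{\operatorname{rank}\mathbf B}\,\|\mathbf B\| .
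\end{equation}
Since $np\le K^{O(1)}$, all entries of $\X$ are at most $e^{O(\sqrt L)}$ with probability $1-o(1)$. Conditionally on $\X$, we may thus apply \eqref{eq:bern} to $\mathbf E_1:=\mathbf\Omega-\pi_0$ and $\mathbf E_2:=\mathbf\Omega\circ(\X+\mathbf F)-\pi_0\X$. Up to a term that does not depend on $\Y$, the normalized squared loss equals
\[
\pi_0\|\X-\Y\|^2+\langle\mathbf E_1,\Y\circ\Y\rangle-2\langle\mathbf E_2,\Y\rangle .
\]
For feasible $\Y$, the matrices $\Y$ and $\Y\circ\Y$ have rank at most $K^2$ and norm at most $K^{\varepsilon/4}$. So the last two terms are $\oP(1)$, uniformly.

The approximant of $\X_K$ given by Theorem~\ref{thm:round} has bounded moments of every order. By Markov's inequality and $np\le K^{O(1)}$, it is feasible with probability $1-o(1)$. Hence $\widehat\Y$ is near-optimal, and Theorem~\ref{thm:main} applies.\qed

\subsection{Proof of Theorem~\ref{thm:round}}

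Fix an entry $(s,t)$, condition on the characters, and put $z:=\Z_b(s,t)$. The variables $G_k(s)$ and $G_k'(t)$ are standard Gaussians with correlation $\rho=z/(L+1)$, and $|\rho|\le L/(L+1)$. The ratio of their joint density to the product of their densities is
\[
(1-\rho^2)^{-1/2}\exp\Big(\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\Big).
\]
Since $u^2\sim L$, this ratio tends to $e^z$, uniformly for $x,y\in I$ and bounded $z$.

We also need a bound for all $z$. As $x^2+y^2\ge2xy$ and $(u+1)^2\le L+1$, the exponent is at most $\rho xy/(1+\rho)\le|z|$. The prefactor is at most $2$ if $|\rho|\le1/2$, and at most $\sqrt{L+1}\le e^{|z|}$ otherwise. Hence $\mathbb P(G_k(s)\in I,\,G_k'(t)\in I)=P^2h(z)$, where $h(z)\to e^z$ locally uniformly and $h(z)\le2e^{2|z|}$.

Next, $P^2\ge e^{-(u+1)^2}/(2\pi)$, so $K'P^2\ge\exp(L^{2/3}-O(\sqrt L))\to\infty$. The entry $Y:=(\W\bH)(s,t)$ is a binomial variable divided by $K'P^2$. It has conditional mean $h(z)$, conditional variance at most $h(z)/(K'P^2)$, and conditional $q$-th moment at most $C_q(1+h(z))^q$. Since $z$ is uniformly subgaussian, $Y-e^z$ tends to zero in probability and has bounded moments of all orders. Thus $\E|Y-e^z|^q\to0$. The law of $(Y,z)$ is the same for all entries, which concludes the proof.\qed

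\subsection{Proof of Theorem~\ref{thm:dual}}

\noindent\textbf{Step 1: reduction to trigonometric polynomials.}
The laws $\gamma_\theta$ with $|\theta|_1\le L$ have bounded means and covariances. These laws, and the law of an entry of $(\Z_c,\Z_{c'})$, are therefore uniformly subgaussian. Multiply $\psi$ by a continuous cutoff equal to $1$ on $[-\rho+1,\rho-1]^2$ and supported in $(-\rho,\rho)^2$. Periodize the product and approximate it uniformly by a real trigonometric polynomial.

The polynomial is bounded by $e^{O(\rho)}$, while the complement of the smaller square has probability $e^{-\Omega(\rho^2)}$. So, for any $\eta>0$, some fixed trigonometric polynomial is within $\eta$ of $\psi$ in $L^4$ of all these laws. Replacing $\psi$ by it changes $\Gamma$ by at most $\eta$. By H\"older's inequality, it changes the supremum in the theorem by a variable of mean at most $2\eta$. We may thus assume that $\psi(x)=\sum_{\xi\in\Xi}\psi_\xi e^{\ii\xi\cdot x}$ with $\Xi\subset\R^2$ finite.

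\medskip\noindent\textbf{Step 2: blocks and rectangles.}
Fix an integer $B$. In this proof the constants in $O(\cdot)$ do not depend on $B$, whereas the $o(\cdot)$ terms may. Since $|c|_\infty,|c'|_\infty\to0$, we can partition $\{1,\dots,r\}$ into blocks $\mathcal I_1,\dots,\mathcal I_B$, possibly empty, with $\sum_{j\in\mathcal I_\beta}(c_j^2+c_j'^2)=O(1/B)$. For $\xi\in\Xi$ put $\tilde c:=\xi_1c+\xi_2c'$, let $\tilde c^\beta$ be its restriction to $\mathcal I_\beta$, and define
\[
z_\beta:=\Z_{\tilde c^\beta},\qquad\sigma_\beta^2:=[\tilde c^\beta,\tilde c^\beta]=O(1/B),\qquad U_\beta:=\exp\Big(\ii\sum_{l<\beta}z_l\Big).
\]
Given $\Y\in\cN_K$ with $\|\Y\|_{4/3}\le1$, apply Lemma~\ref{lem:dec} to the $B|\Xi|$ matrices $U_\beta$. Let $R=A_1\times A_2$ be one of the resulting rectangles, and $\mu_\beta:=\av_Rz_\beta$. The estimates of Steps~3 and~4 hold on one event of probability $1-o(1)$, uniformly in $\Y$ and $R$.

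\medskip\noindent\textbf{Step 3: the means.}
Let $J:=\{j:\max(|c_j|,|c_j'|)>L^{-17/16}\}$. Then $|J|=O(L^{17/8})$, so $|J|\le L^{9/4}$. Put $\theta_j:=2\Re(\av_{A_1}\chi_j\cdot\av_{A_2}\chi_j)$ for $j\in J$, and $\theta_j:=0$ otherwise. Lemma~\ref{lem:chang}, applied to $S$ and to $T$, gives
\[
|\theta|_1\le\sum_{j\in J}\big(|\av_{A_1}\chi_j|^2+|\av_{A_2}\chi_j|^2\big)\le\log\frac{np}{|R|}+o(L)\le L+o(L).
\]
The frequencies in $J$ contribute exactly $[\tilde c^\beta,\theta]$ to $\mu_\beta$. The others contribute $o(1)$, by Lemma~\ref{lem:chaos} with $\Psi=1$ and $\delta=1$. Multiply $\theta$ by a factor $1-o(1)$ so that $|\theta|_1\le L$. Since $|\tilde c|_\infty=O(1/L)$, we obtain
\begin{equation}\label{eq:means}
\sum_\beta\mu_\beta=[\tilde c,\theta]+o(1),\qquad\sum_\beta|\mu_\beta|=O(1).
\end{equation}
The vector $\theta$ depends on $R$ but not on $\xi$.

\medskip\noindent\textbf{Step 4: each block is uncorrelated with the previous ones.}
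Let $\delta_0:=L^{-1/4}$, and fix a $\delta_0$-net of the unit disc with $O(\sqrt L)$ points. The matrix $U_\beta$ is independent of the characters of $\mathcal I_\beta$. Condition on it, and apply Lemma~\ref{lem:chaos} to $\tilde c^\beta$ and $\Psi=U_\beta-v$, with $\delta=2\delta_0$, for every $v$ in the net. This is allowed because $\delta^{1/4}|\tilde c|_\infty=O(L^{-17/16})$.

Choose $v$ within $\delta_0$ of $\av_RU_\beta$. Then $\|U_\beta-v\|_{\square,R}\le2\delta_0$, and so
\begin{equation}\label{eq:cov}
\av_R\big(U_\beta(z_\beta-\mu_\beta)\big)=\av_R\big((U_\beta-v)z_\beta\big)+(v-\av_RU_\beta)\mu_\beta=o(1).
\end{equation}
Here and below, products are entrywise.

\medskip\noindent\textbf{Step 5: a central limit theorem on $R$.}
Put $V_\beta:=U_\beta\exp(\frac12\sum_{l<\beta}\sigma_l^2)$, which is bounded, and $w_\beta:=\exp(\ii\sum_{l>\beta}\mu_l)$. Telescoping, as in Lindeberg's method,
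\[
e^{\ii\Z_{\tilde c}+[\tilde c,\tilde c]/2}-e^{\ii\sum_\beta\mu_\beta}=\sum_{\beta=1}^Bw_\beta V_\beta\big(e^{\ii z_\beta+\sigma_\beta^2/2}-e^{\ii\mu_\beta}\big).
\]
By Taylor's formula, the last bracket equals
\[
\ii(z_\beta-\mu_\beta)+\tfrac12(\sigma_\beta^2-z_\beta^2)+O(|z_\beta|^3+\sigma_\beta^3+\mu_\beta^2).
\]
We average over $R$. The first term contributes $o(1)$ by \eqref{eq:cov}. For the second, set $\Delta_\beta:=\sum_{l\le\beta}V_l(\sigma_l^2-z_l^2)$. Summation by parts gives
\[
\Big|\sum_\beta w_\beta V_\beta(\sigma_\beta^2-z_\beta^2)\Big|\le\Big(1+\sum_\beta|\mu_\beta|\Big)\max_\beta|\Delta_\beta| .
\]
For the third, \eqref{eq:means} gives $\sum_\beta\mu_\beta^2=O(\av_R\max_\beta|z_\beta|)$. Altogether,
\begin{equation}\label{eq:clt}
\big|\av_Re^{\ii\Z_{\tilde c}}-e^{\ii[\tilde c,\theta]-[\tilde c,\tilde c]/2}\big|\le o(1)+O(\av_R\mathcal E_\xi),
\end{equation}
where
\[
\mathcal E_\xi:=\max_\beta|\Delta_\beta|+\max_\beta|z_\beta|+\sum_\beta(|z_\beta|^3+\sigma_\beta^3).
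\]

The matrix $\mathcal E_\xi$ depends neither on $R$ nor on $\Y$. At a fixed entry, the $z_\beta$ are independent, have variance $\sigma_\beta^2$, and satisfy $\E|z_\beta|^q=O(B^{-q/2})$ for each fixed $q$. So $(\Delta_\beta)$ is a martingale whose increments are $O(1/B)$ in $L^4$. By Burkholder's inequality, $\max_\beta|\Delta_\beta|$ is $O(B^{-1/2})$ in $L^4$. The other two terms are $O(B^{-1/4})$ and $O(B^{-1/2})$ in $L^4$. Hence $\mathcal E:=\sum_{\xi}\mathcal E_\xi$ satisfies $\E\|\mathcal E\|_4^4=O(1/B)$.

\medskip\noindent\textbf{Step 6: conclusion.}
The second term on the left of \eqref{eq:clt} is $\int e^{\ii\xi\cdot x}d\gamma_\theta(x)$. Summing over $\xi$,
\[
\av_R\psi(\Z_c,\Z_{c'})\le\Gamma+o(1)+O(\av_R\mathcal E).
\]
Now sum over the decomposition $\Y=\Y_0+\sum_R\lambda_R\mathbf 1_R$. The function $\psi$ is bounded, $\Y_0\ge0$, $\|\Y_0\|_1=o(1)$ and $\|\Y\|_1\le1$. Therefore
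\[
\langle\psi(\Z_c,\Z_{c'})-\Gamma,\Y\rangle\le o(1)+O(\langle\mathcal E,\Y\rangle)\le o(1)+O(\|\mathcal E\|_4).
\]
Since $B$ is arbitrary, Markov's inequality finishes the proof.\qed

\section{Lemmas}\label{app:lem}

A \emph{rectangle} is a set $R=A_1\times A_2\subseteq S\times T$. It is \emph{large} if $|A_1|,|A_2|\ge\exp(L^{0.99})$ and $|R|\ge e^{-2L}np$. The cut norm of a matrix $\Psi$ on $R$ is
\[
\|\Psi\|_{\square,R}:=\frac1{|R|}\max_{R'}\Big|\sum_{(s,t)\in R'}\Psi(s,t)\Big|,
\]
where $R'$ ranges over the rectangles contained in $R$. The numerical exponents below have not been optimized.

\subsection{Elementary lemmas}

\begin{lemma}\label{lem:entries}
All entries of $\Z_c$ have the same law, and $\E e^{\lambda\Z_c(s,t)}=\prod_jI_0(\lambda c_j)\le e^{\lambda^2[c,c]/2}$. If $|c|_2=O(1)$, $\psi$ is moderate and $\max(n,p)\to\infty$, then the average of the entries of $\psi(\Z_c)$ differs from its expectation by $\oP(1)$.
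\end{lemma}

\begin{proof}
Each $s+t$ has the form $(e_i,u)$. It is nonzero, so $\chi_j(s+t)$ is uniform on the circle, which gives the first claim. Two distinct vectors of this form are linearly independent, so the corresponding entries are independent. Each value of $s+t$ occurs at most $\min(n,p)$ times. The variance of the average is therefore $O(1/\max(n,p))$.
\end{proof}

\begin{lemma}[Optimality criterion]\label{lem:opt}
Let $\X$ and $\X^\star$ have norms $\OP(1)$. Suppose that
\begin{enumerate}
\item[(i)] $\min_{\Y\in\cN_{K-1}}\|\X^\star-\Y\|=\oP(1)$;
\item[(ii)] $\langle\X-\X^\star,\X^\star\rangle=\oP(1)$;
\item[(iii)] $\sup\{\langle\X-\X^\star,\Y\rangle:\Y\in\cN_K,\ \|\Y\|\le1\}=\oP(1)$.
\end{enumerate}
Then every near-optimal $\widehat\Y$ satisfies $\|\widehat\Y-\X^\star\|=\oP(1)$. In particular, $\min_{\Y\in\cN_K}\|\X-\Y\|^2=\|\X-\X^\star\|^2+\oP(1)$.
\end{lemma}

\begin{proof}
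Comparison with $\Y=0$ shows that $\|\widehat\Y\|=\OP(1)$. By (ii) and (iii),
\begin{align*}
\|\X-\widehat\Y\|^2&=\|\X-\X^\star\|^2+\|\widehat\Y-\X^\star\|^2+2\langle\X-\X^\star,\X^\star-\widehat\Y\rangle\\
&\ge\|\X-\X^\star\|^2+\|\widehat\Y-\X^\star\|^2-\oP(1).
\end{align*}
By (i), the left side is at most $\|\X-\X^\star\|^2+\oP(1)$.
\end{proof}

\begin{lemma}[Decomposition into rectangles]\label{lem:dec}
Suppose that Assumption~\ref{A1} holds. Fix $q$, and let $U_1,\dots,U_q$ be complex $n\times p$ matrices with entries of modulus at most $1$. Every $\Y\in\cN_K$ is a finite sum $\Y=\Y_0+\sum_R\lambda_R\mathbf 1_R$, with $\Y_0\ge0$, $\lambda_R\ge0$ and $\|\Y_0\|_1\le o(1)\|\Y\|_{4/3}$, in which each $R$ is a large rectangle with
\[
\log\frac{np}{|R|}\le L+o(L),\qquad\|U_i-\av_RU_i\|_{\square,R}\le L^{-1/4}\quad(i\le q).
\]
The $o(\cdot)$ terms do not depend on $\Y$ or on the $U_i$.
\end{lemma}

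\begin{proof}
Each of the $K$ rank-one terms of $\Y$ is a finite nonnegative combination of indicators $\mathbf 1_{A_1\times A_2}$, where $A_1$ and $A_2$ are superlevel sets of its two factors. Discard the rectangles with a side smaller than $K^{\varepsilon/2}$, and those of density $|R|/(np)$ less than $\rho:=1/(KL^2)$.

For one term, the superlevel sets are nested. The rectangles of the first kind are thus covered by $K^{\varepsilon/2}$ rows and $K^{\varepsilon/2}$ columns. After sorting rows and columns and rescaling to the unit square, those of the second kind lie in $\{xy\le\rho\}$, which has area $\rho(1+\log(1/\rho))=O(1/(KL))$. Summing over the $K$ terms, the discarded part is supported on a fraction $O(K^{-\varepsilon/2}+1/L)$ of the entries. It is at most $\Y$, so by H\"older's inequality its $\|\cdot\|_1$ norm is $o(1)\|\Y\|_{4/3}$.

Let $R_0$ be a remaining rectangle and $\delta:=L^{-1/4}$. Call a rectangle irregular if it violates the cut norm condition for some $i$. Start from the trivial partition of $R_0$. While the irregular cells cover more than a fraction $\delta$ of $R_0$, split each of them into at most four rectangles along a witness $R'$.

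Consider the sum over $i$ of the mean square, on $R_0$, of the cell averages of $U_i$. It is at most $q$, and each round increases it by at least $\delta^3$. So the process stops with at most $4^{q/\delta^3}$ cells. Discard the irregular cells and those of relative size less than $\delta4^{-q/\delta^3}$. This removes at most a fraction $2\delta$ of $R_0$, hence at most $2\delta\|\Y\|_1$ in total. Each remaining cell, and each of its sides, has relative size at least $\exp(-O(qL^{3/4}))$, which gives the claimed bounds.
\end{proof}

\subsection{Random characters on large sets}

Let $k:=\lceil L^{0.98}\rceil$. A tuple $(g_1,\dots,g_m)$ in $\mathbb Z^{N+1}$ is \emph{free} if $\sum_ih_ig_i\ne0$ for all nonzero $h\in\mathbb Z^m$ with $|h|_1\le2k$. Given a free tuple of length less than $L^2$, the number of elements whose addition makes it non-free is at most
\begin{equation}\label{eq:Q}
Q:=2k(2L^2)^{2k}=\exp\big(O(L^{0.98}\log L)\big).
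\end{equation}
Indeed, up to sign there are at most $Q$ possible relations, and each determines the new element.

\begin{lemma}[Comparison with independent phases]\label{lem:comp}
Let $(g_1,\dots,g_m)$ be free and $\chi$ a uniform character. Let $v_1,\dots,v_m$ be independent and uniform on the unit circle. Let $\Phi$ be a real-valued polynomial of degree at most $2$ in the $v_i$ and $\bar v_i$, with $|\Phi|\le x\le k/10$ on the torus. Then
\[
\E e^{\Phi(\chi(g_1),\dots,\chi(g_m))}\le\E e^{\Phi(v_1,\dots,v_m)}+2^{-k}x^2 .
\]
\end{lemma}

\begin{proof}
Since $\E\chi(g)=0$ for $g\ne0$, the first $k$ moments of $\Phi$ are the same in the two cases. In each case the rest of the exponential series is bounded by $\sum_{q>k}x^q/q!\le x^2\sum_{q\ge k-1}(ex/q)^q\le2^{-k-1}x^2$.
\end{proof}

\begin{lemma}[Sharp Chang lemma for random characters]\label{lem:chang}
Let $\mathcal U\subset\mathbb Z^{N+1}$ be finite, and let $J$ be a set of at most $L^{9/4}$ indices, both deterministic. With probability $1-o(1)$, every $A\subseteq\mathcal U$ with $|A|\ge\exp(L^{0.99})$ and $|A|\ge e^{-2L}|\mathcal U|$ satisfies
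\[
\sum_{j\in J}|\av_A\chi_j|^2\le\log\frac{|\mathcal U|}{|A|}+3L^{0.985}.
\]
\end{lemma}

\begin{proof}
Put $\ell:=L^{0.985}$. Let $\mathcal G$ be the set of $y\in(L^{-3}\mathbb Z[\ii])^J$ with $|y|_\infty\le1$ and $|y|_2^2\le3L$. For $y\in\mathcal G$ let $J_1:=\{j:|y_j|>L^{-1/3}\}$ and $J_2:=J\setminus J_1$. For $h=1,2$ define on $\mathcal U$
\[
G_h(s):=\exp\sum_{j\in J_h}\big(2\Re(\bar y_j\chi_j(s))-|y_j|^2\big),\qquad w_0:=\frac{e^\ell}{|\mathcal U|},\qquad w_h:=\min(1,w_{h-1}G_h).
\]

\emph{Step 1: with probability $1-o(1)$, $\sum_sw_h(s)\le e^{(h+1)\ell}$ for all $y\in\mathcal G$ and $h=1,2$.}
Fix $y$ and $h$. Let $m:=\lceil L^{3/4}\rceil$ if $h=1$ and $m:=\lceil L^{1.3}\rceil$ if $h=2$. In both cases $2m|y_j|=O(L^{0.97})$ for $j\in J_h$, which is less than $k/10$. For a free tuple $(s_1,\dots,s_m)$, Lemma~\ref{lem:comp} and the bound $I_0(2|y_j|)\le e^{|y_j|^2}$ give
\[
\E\prod_{i\le m}G_h(s_i)\le\prod_{j\in J_h}\big(1+2^{-k}\cdot4m^2|y_j|^2\big)\le2 .
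\]
Condition on the characters outside $J_h$. They determine $w_{h-1}$; suppose that $\sum_sw_{h-1}(s)\le e^{h\ell}$. Let $\Sigma$ be the sum of $\prod_iw_h(s_i)$ over the free tuples of $\mathcal U^m$. Then $\E\Sigma\le2e^{h\ell m}$.

If $\sum_sw_h(s)>e^{(h+1)\ell}$, choose the $s_i$ one at a time. By \eqref{eq:Q} and $w_h\le1$, each choice excludes a weight of at most $Q\le e^\ell/2$. Thus $\Sigma\ge(e^{(h+1)\ell}/2)^m$. By Markov's inequality this has probability at most $2(2e^{-\ell})^m$.

The function $w_1$ depends on $y$ only through $J_1$ and $(y_j)_{j\in J_1}$. Since $|J_1|\le3L^{5/3}$, there are $\exp(O(L^{5/3}\log L))$ cases, while $m\ell\ge L^{1.735}$. For $h=2$ there are $\exp(O(L^{9/4}\log L))$ cases, while $m\ell\ge L^{2.285}$. Two union bounds prove the claim.

\emph{Step 2: conclusion.}
Given $A$, let $x_j:=\av_A\chi_j$. If $|x|_2^2>3L$, set some coordinates to zero so that $3L-1<|x|_2^2\le3L$. It is enough to prove the bound for the resulting vector $x$, because the bound is less than $3L-1$ and so rules this case out. Round the real and imaginary parts of $x$ towards zero to obtain $y\in\mathcal G$.

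Let $A'$ be the set of $s\in A$ with $w_1(s)<1$ and $w_2(s)<1$. By Step~1, $|A\setminus A'|\le2e^{3\ell}\le L^{-3}|A|$. Hence
\[
\av_{A'}\log(G_1G_2)=|x|_2^2+O(|J|L^{-3})=|x|_2^2+o(1).
\]
On $A'$ we have $w_2=w_0G_1G_2$. By Jensen's inequality,
\[
e^{3\ell}\ge\sum_{s\in A'}w_2(s)\ge\frac{|A|}2\cdot\frac{e^\ell}{|\mathcal U|}\cdot e^{|x|_2^2+o(1)} .
\]
Taking logarithms gives the result.
\end{proof}

\begin{lemma}[Decorrelation on all large rectangles]\label{lem:chaos}
Let $\Psi$ be a deterministic complex matrix with entries of modulus at most $2$. Let $\delta\in[L^{-1/4},1]$, and let $c\in\R^r$ satisfy $|c|_2=O(1)$ and $\delta^{1/4}|c|_\infty=O(L^{-17/16})$. Fix $\eta>0$. For $K$ larger than a threshold independent of $\Psi$, with probability at least $1-e^{-L}$, every large rectangle $R$ with $\|\Psi\|_{\square,R}\le\delta$ satisfies
\[
|\av_R(\Psi\circ\Z_c)|\le2\eta .
\]
\end{lemma}

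\begin{proof}
By considering $\pm\Re\Psi$ and $\pm\Im\Psi$, it suffices to take $\Psi$ real and to prove $\av_R(\Psi\circ\Z_c)\le\eta$ outside an event of probability $2e^{-2L}$. We count $m\times m$ submatrices, with $m:=\lceil L^{33/32}\rceil$. For $x=(s_1,\dots,s_m,t_1,\dots,t_m)\in S^m\times T^m$ put
\[
\Psi_x:=(\Psi(s_i,t_l))_{i,l\le m},\qquad\Theta_x:=\sum_{i,l}\Psi(s_i,t_l)\Z_c(s_i,t_l).
\]
Call $x$ \emph{admissible} if it is free and $\|\Psi_x\|_{\op}\le6\delta^{1/4}m$. This does not depend on the characters. Call $x$ \emph{exceptional} if it is admissible and $\Theta_x\ge\eta m^2/2$.

\emph{Step 1: exceptional tuples are rare.}
Let $x$ be admissible, $\lambda:=8L/(\eta m)$ and $M_j:=\lambda c_j\Psi_x$. Then
\[
\lambda\Theta_x=\sum_j\Re(v_j^\top M_jv_j'),\qquad v_j:=(\chi_j(s_i))_{i\le m},\quad v_j':=(\chi_j(t_l))_{l\le m},
\]
and the terms are independent. We have $\|M_j\|_{\op}=O(L^{-1/16})$ and $\sum_j\|M_j\|_F^2=O(L^2)$.

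Suppose for a moment that $v,v'$ have independent coordinates, uniform on the circle. Then $\E e^{\Re v^\top y}\le e^{|y|_2^2/4}$ for $y\in\mathbb C^m$, and the right side is the value for a standard complex Gaussian vector. Replacing $v$ and then $v'$ by such vectors gives
\[
\E e^{\Re v^\top M_jv'}\le\det\big(\mathrm{Id}-M_j^\top M_j/4\big)^{-1}\le e^{\|M_j\|_F^2/2}.
\]
On the torus, $|\Re v^\top M_jv'|\le m\|M_j\|_{\op}=O(L^{31/32})$, which is less than $k/10$. Lemma~\ref{lem:comp} therefore yields, for the actual vectors,
\[
\E e^{\lambda\Theta_x}\le\prod_j\big(e^{\|M_j\|_F^2/2}+2^{-k}m^2\|M_j\|_F^2\big)\le e^{O(L^2)} .
\]
So $x$ is exceptional with probability at most $\exp(-4mL+O(L^2))$. Since $m/L\to\infty$, Markov's inequality shows that, outside an event of probability $e^{-2L}$, the exceptional tuples form at most a fraction $e^{-3mL}$ of $S^m\times T^m$.

\emph{Step 2: a second moment bound.}
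By Lemma~\ref{lem:entries}, $\E\exp(\Z_c(s,t)^2/C)\le2$ for some constant $C$. Outside an event of probability $e^{-2L}$, the average of $\exp(\Z_c^2/C)$ over $S\times T$ is at most $2e^{2L}$. Jensen's inequality then gives $\av_R\Z_c^2=O(L)$ for every large $R$.

\emph{Step 3: a bad rectangle contains too many exceptional tuples.}
Fix characters outside these two events. Suppose that $R=A_1\times A_2$ is large, $\|\Psi\|_{\square,R}\le\delta$ and $\av_R(\Psi\circ\Z_c)>\eta$. Draw $x$ uniformly from $A_1^m\times A_2^m$.

By \eqref{eq:Q}, $x$ is free with probability at least $1-2mQ\exp(-L^{0.99})=1-o(1)$. The variable $\Theta_x/m^2$ has mean larger than $\eta$ and variance at most $(8/m)\av_R\Z_c^2=o(1)$. So $\Theta_x\ge\eta m^2/2$ with probability $1-o(1)$.

For functions $f,g$ with values in $[-1,1]$ we have $|\av_R(\Psi(s,t)f(s)g(t))|\le4\delta$. Fixing $(s',t')$, it follows that the average of $\Psi(s,t)\Psi(s,t')\Psi(s',t)\Psi(s',t')$ over $s,s'\in A_1$ and $t,t'\in A_2$ is at most $32\delta$. Counting separately the terms with a repeated index,
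\[
\E\|\Psi_x\|_{\op}^4\le\E\operatorname{tr}\big((\Psi_x\Psi_x^\top)^2\big)\le32\delta m^4+32m^3\le64\delta m^4 .
\]
Thus $\|\Psi_x\|_{\op}\le6\delta^{1/4}m$ with probability at least $0.9$.

At least half of $A_1^m\times A_2^m$ is therefore exceptional. This is a fraction at least $\frac12e^{-2mL}$ of $S^m\times T^m$, which contradicts Step~1.
\end{proof}

\end{document}
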